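\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\KL{\mathrm{KL}}

\title{A Parameter-free Hedging Algorithm for Swap Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study swap regret in decision-theoretic online learning with very many
actions. For ordinary regret, quantile bounds replace the number of actions
$N$ by an effective number that the learner need not know. For swap regret,
the known general bounds are either polynomial in $N$ or nearly linear in the
number of rounds $T$, and in the worst case this cannot be avoided.

We show that the regret is governed by the actions that one swaps \emph{to},
however many actions one swaps \emph{from}. A single parameter-free,
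polynomial-time algorithm has regret $O(\sqrt{TD\ln(eD)})$ to every swap rule,
where $D$ is a description length for the rule's targets. A matching lower
bound holds even when $D$ and $T$ are known. In particular, the swap regret to
the top $\epsilon$-quantile is $O(\sqrt{T/\epsilon}\,\ln(e/\epsilon))$ for all
$\epsilon$ at once, with no dependence on $N$. Up to logarithmic factors, the
regret to every rule with $k$ targets, or of rank $k$, is $\sqrt{kT}$, and the
full swap regret depends only on the effective number of actions in hindsight.
\end{abstract}

\section{Introduction}

This paper concerns decision-theoretic online learning (DTOL)~\cite{FS97}. In
each of $T$ rounds, a learner spreads a unit of weight over $N$ actions, sees
the loss of every action, and pays the weighted average. Its \emph{external
regret} compares its total loss with that of a fixed action. Its \emph{swap
regret}~\cite{BM07} is measured against a stronger benchmark, a rule that
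replaces each action by another one, chosen in hindsight for that action.
Players who keep this kind of regret small approach a correlated
equilibrium~\cite{FV97,HM00}.

When $N$ is large, external regret is well understood. Chaudhuri, Freund and
Hsu~\cite{CFH09} observed that the nominal number of actions often says little
about a problem, since many actions may be near-copies of one another. They
proposed to compete with the top $\epsilon$-quantile of the actions, and their
algorithm NormalHedge does so for all $\epsilon$ without tuning.

The need for such a result is much greater for swap regret, where $N$ enters
polynomially. The classical bound is $O(\sqrt{NT\ln N})$~\cite{BM07}, which
is vacuous until $T$ exceeds $N$. Newer algorithms reach average swap regret
$\delta$ in $(\ln N/\delta)^{O(1/\delta)}$ rounds, and every algorithm needs a
number of rounds that is either nearly linear in $N$ or exponential in a power
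of $1/\delta$~\cite{DDFG24,PR24}. The difficulty seems to arise even for very
simple rules. There are $2^N$ ways to send every action to one of two fixed
targets, so treating the rules as experts still costs $\sqrt{NT}$.

We show that these $2^N$ choices are essentially free. Our algorithm, called
TollHedge, pays only for naming the targets. We assign each rule $u$ a cost
$D(u)$, which is at most $k\ln(eN)$ if $u$ has $k$ targets, and prove that the
regret to $u$ is
\[
O\left(\sqrt{T\,D(u)\ln(eD(u))}\right)
\]
\emph{simultaneously for all $T$ and all rules $u$}. As a function of $T$ and
$D$, this is optimal up to a constant factor.

One consequence is a quantile bound for swap regret. For each action $i$, rank
all actions by how well they would have done in place of $i$, and compare $i$
with the top $\epsilon$-quantile of its own ranking. The resulting regrets,
summed over all $i$ for which they are positive, are at most
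\[
O\left(\sqrt{T/\epsilon}\;\ln(e/\epsilon)\right).
\]
A second consequence concerns the full swap regret. If some $n$ actions turn
out to contain a best response to every weighting of the rounds, then the swap
regret is $\sqrt{nT}$ up to logarithmic factors. This holds, for example, when
only $n$ actions are distinct. The learner is told neither $n$ nor the set.

TollHedge limits how abruptly an action can gain weight. Each action has tiers
of limited capacity, and weight placed in a higher tier is charged a higher
fictitious toll. Capacities grow with use. Since the learner behaves as if the
tolls were real, an action that receives much weight earns a margin of
negative regret, and this margin absorbs its fluctuations. Tolls also make the
learner slow to move to a good target. But capacities grow geometrically, so
the delay is only logarithmic for each target.

The guarantee has a price at the two extremes. It exceeds the standard bound
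for external regret by a factor $\sqrt{\ln\ln N}$, which we show to be
necessary, and the standard bound for worst-case swap regret by a factor
$\sqrt{\ln N}$. Our constants are large, and we have not tried to reduce them.

Section~\ref{sec:alg} describes TollHedge, and Section~\ref{sec:example}
illustrates the two hazards that it must avoid. Section~\ref{sec:related}
reviews earlier work. Section~\ref{sec:analysis} states the results and
derives the upper bounds from two lemmas. These lemmas and the lower bound are
proved in Section~\ref{sec:proofs}.

\section{Algorithm}\label{sec:alg}

\subsection{Setting}

There are $N\ge2$ actions and a prior distribution $\pi$ on them with positive
entries, uniform by default. In round $t$ the learner chooses a distribution
$p_t$. The actions then receive losses $\ell_{i,t}\in[0,1]$, which may depend
on $p_t$. After $T$ rounds, the regret of action $i$ to action $j$ and the
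total weight of action $i$ are
\[
R_{ij}=\sum_{t=1}^T p_{i,t}(\ell_{i,t}-\ell_{j,t}),
\qquad T_i=\sum_{t=1}^T p_{i,t}.
\]
A \emph{rule} is a row-stochastic matrix $u$, which moves a fraction $u_{ij}$
of the weight of $i$ to $j$. Its \emph{targets} are the actions $j$ with
$u_{ij}>0$ for some $i\ne j$. The regret to $u$ is
\[
R(u)=\sum_{i\ne j}u_{ij}R_{ij},
\]
and the swap regret is $\max_u R(u)$.

Let $R_i^\epsilon$ be the $\lceil\epsilon N\rceil$-th largest of
$R_{i1},\dots,R_{iN}$, and write $[y]_+=\max\{y,0\}$. The \emph{swap regret to
the top $\epsilon$-quantile} is
\[
Q^\epsilon=\sum_{i=1}^N[R_i^\epsilon]_+ .
\]
For $\epsilon=1/N$ this is the swap regret.

An \emph{envelope} of $u$ is a nonnegative vector $x$ with $\sum_jx_j\ge1$ and
$u_{ij}\le x_j$ for all $i\neq j$. The \emph{cost} of $u$ is
\begin{equation}\label{eq:cost}
D(u)=\min\Big\{\sum_j x_j\ln\frac{e\,x_j}{\pi_j}\;:\;
x\text{ is an envelope of }u\Big\},
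\end{equation}
where $0\ln0=0$. If $k=\sum_jx_j$, the sum equals
$k(1+\ln k+\KL(x/k\,\|\,\pi))$, so $D(u)\ge1$. A rule whose targets lie in a
nonempty set $J$ costs at most $\sum_{j\in J}\ln(e/\pi_j)$. This bound does
not depend on which actions are sent to which targets.

\subsection{TollHedge}

The algorithm runs in epochs $A=1,2,\dots$, and starts afresh in each. Epoch
$A$ has $H=4^A$ rounds, during which every action has $A$ \emph{tiers}. Define
tolls and growth rates by
\[
\gamma_a=\frac{2^a}{\sqrt H}\quad(1\le a\le A+1),\qquad
\rho_a=\frac{\gamma_a^2}{512\,a}\quad(1\le a\le A).
\]
Both increase with $a$. Note that $\gamma_A=1$ and $\gamma_{A+1}=2$.

For tier $a$ of action $i$, the algorithm stores the total weight $S_{ia}$
placed in it so far. It also stores the tier's regret $Y_{iaj}$ to each action
$j$, computed with the toll of $j$ added to the loss of $j$. The
\emph{capacity} of the tier, which is the most that it may hold in one round,
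is
\[
\kappa_{ia}=\pi_i+\rho_aS_{ia}.
\]

The potential is built from a smoothed positive part of width $s>0$,
\[
\psi(y,s)=s\ln(1+e^{y/s})\ \ge\ [y]_+ .
\]
For each action $j$ and each $b\in\{1,\dots,A\}$, let
\begin{equation}\label{eq:Z}
Z_{jb}=\sum_{i=1}^N\sum_{a=1}^A\psi\big(Y_{iaj}-\gamma_bS_{ia},\,s_{iab}\big),
\qquad
s_{iab}=\frac{64(\pi_i+\rho_cS_{ia})}{\gamma_c}
\ \text{ with } c=\max\{a,b\}.
\end{equation}
Thus $Z_{jb}$ bounds the gain, beyond a margin of $\gamma_b$ per unit of
weight, from redirecting the best set of tiers to the tolled action $j$. The
potential is
\begin{equation}\label{eq:Phi}
\Phi=\sum_{b=1}^A8^{-b}\sum_{j=1}^N\pi_j\exp(\eta_bZ_{jb}),
\qquad \eta_b=\gamma_b/32 .
\end{equation}
Its derivatives $w_{iaj}=\partial\Phi/\partial Y_{iaj}$ are positive, and we
use them as the transition rates of a Markov chain. The algorithm pours weight
into the lowest available tiers, in the proportions given by the stationary
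distribution of this chain. Figure~\ref{fig:alg} gives the details.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
At the start of the epoch, set all $S_{ia}$ and $Y_{iaj}$ to $0$. In each
round:
\begin{enumerate}
\item Compute the capacities $\kappa_{ia}$ and the rates $w_{iaj}$. Set all
$m_{ia}=0$. A tier is \emph{full} when $m_{ia}=\kappa_{ia}$.
\item While $\sum_{i,a}m_{ia}<1$, perform a \emph{pour}:
\begin{enumerate}
\item Let $a(j)$ be the lowest tier of $j$ that is not full, or $A+1$ if there
is none. Set the toll $g_j=\gamma_{a(j)}$, and let $U=\{j:a(j)\le A\}$.
\item Find the distribution $\nu$ supported on $U$ with
\[
\nu_i\sum_{j\in U}w_{i,a(i),j}=\sum_{j\in U}\nu_j\,w_{j,a(j),i}
\qquad\text{for all }i\in U .
\]
\item Add $\lambda\nu_i$ to $m_{i,a(i)}$ for all $i\in U$, with $\lambda$ as
large as the capacities and the constraint $\sum_{i,a}m_{ia}\le1$ permit.
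\end{enumerate}
\item Play $p_i=\sum_am_{ia}$, and observe the losses $\ell$.
\item Add $m_{ia}$ to $S_{ia}$, and add to $Y_{iaj}$ the quantity
\[
y_{iaj}=\sum_{\text{pours with }a(i)=a}\lambda\nu_i\,(\ell_i-\ell_j-g_j),
\]
where each pour contributes with its own $\lambda$, $\nu$ and $g$.
\end{enumerate}
\end{minipage}}
\caption{One epoch of TollHedge.}\label{fig:alg}
\end{figure}

The capacities sum to at least $1$, so $U$ is nonempty in every pour. The
rates are positive, so $\nu$ exists and is unique. Every pour except possibly
the last fills a tier. Round $t$ therefore requires $O(N\ln(et))$ stationary
distributions, each on at most $N$ states.

\section{An Illustrative Example}\label{sec:example}

In this section the actions form two classes of $N/2$ actions each. We use
them to show that a learner can be hurt by moving too slowly, and also by
moving too abruptly.

First let one class always have loss $0$ and the other loss $1$. The algorithm
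of Blum and Mansour~\cite{BM07} runs a copy of Hedge with rate $\eta$ for each
action $i$, on the losses $p_{i,t}\ell_t$, and plays the stationary
distribution of the copies' recommendations. By symmetry $p_{i,t}\le2/N$.
While $t\le N/(2\eta)$, every copy therefore puts weight at least $1/(1+e)$ on
the bad class, and so does the learner. With the usual rate
$\eta\asymp\sqrt{N\ln N/T}$ and $T\ge N$, the regret is
$\Omega(\sqrt{NT/\ln N})$, although only two actions are distinct. The best
rule here has cost at most $\ln(2e)$, so TollHedge has swap regret
$O(\sqrt T)$ for every $N$.

Next let $N\ge2T+2$, and consider a learner that puts all its weight on one
action in each round. A fair coin decides in each round which class has loss
$0$ and which has loss $1$, except that an action played earlier always has
loss $1$. Each class contains an action that is never played. Take these two
as targets, and send each played action to the target that had loss $0$ when
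the action was first played. A first play has expected regret $\frac12-0$, and
a repeated play has expected regret $1-\frac12$. The expected regret to a rule
with two targets is thus $T/2$.

The capacities guard against the second hazard, and their geometric growth
against the first. The second example also shows that it is essential to
measure regret on the weights, as is standard in DTOL. No bound like ours can
hold for sampled actions against an adversary who sees the past samples.

\section{Related work}\label{sec:related}

After NormalHedge~\cite{CFH09}, quantile bounds for external regret were freed
of all dependence on $N$~\cite{CV10,OP16}, shown to be optimal~\cite{NBCOR21},
and combined with first- and second-order bounds~\cite{LS15,KvE15,FHPQW26}.
Cohen and Mannor~\cite{CM17} bound external regret by a covering number of the
observed losses. Deviations that are spread over an $\epsilon$-fraction of the
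actions also underlie the smooth Nash equilibria of~\cite{DGHS24}.

The results closest to ours are the comparator-adaptive bounds of Lu, Sun and
Zhang~\cite{LSZ25} and of Hait, Li, Luo and Zhang~\cite{HLLZ25}. The latter
obtain regret $O(\sqrt{c_uT\ln N})$ to a nontrivial deterministic rule $u$.
Here $c_u$ is the smaller of two numbers: the number of actions that $u$
moves, and one plus the number not sent to its most common destination. Both
papers also give quantile bounds for external regret. The quantity $c_u$
counts \emph{sources}. A rule has at most $c_u$ targets, so our theorem
recovers this bound up to a factor $O(\sqrt{\ln(ec_u\ln(eN))})$. In the other
direction, a rule that sends half the actions to one target and half to
another has $c_u$ of order $N$, while $D(u)\le2\ln(eN)$. The method
of~\cite{HLLZ25} pays for a rule through its probability under a prior on
rules, and every such prior gives some two-target rule mass at most $2^{-N}$.
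To our knowledge, no earlier bound for two targets improves on those for the
full swap regret.

Swap regret bounds without a polynomial dependence on $N$ are known under
structural assumptions. Fishelson et al.~\cite{FKOPST25} obtain
$\tilde O(T^{(d+1)/(d+3)})$ when the losses are linear in a \emph{known}
embedding of the actions in $\R^d$. We obtain the same exponent, with extra
factors logarithmic in $N$, without knowing the embedding or $d$. Buzaglo,
Golowich and Hazan~\cite{BGH25} treat games in which a small hidden set of
actions is consistently better than the others. Our bound for small sets needs
no such advantage.

Several of our ingredients are borrowed. Playing a stationary distribution to
cancel the first-order change of a potential is the classical route to
internal regret~\cite{HM00,CBL03,BM07}. Mixing exponential potentials over
learning rates follows~\cite{CV10,KvE15}. Growing the capacities
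multiplicatively is modeled on online set cover~\cite{AABN03}. Paying for one
term by a negative term elsewhere in the regret is familiar
from~\cite{ALNS17,CLW21}. The new step is to tie capacities to tolls, so that
each source pays for its own fluctuations.

\section{Analysis}\label{sec:analysis}

\subsection{Main results}

The upper bounds below hold for every loss sequence and every $T$. The central
one is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $N$, every prior $\pi$
and every rule $u$, TollHedge satisfies
\[
R(u)\le C\sqrt{T\,D(u)\ln(eD(u))}.
\]
\end{theorem}

To state its consequences, call a set $J$ of actions a \emph{$\delta$-menu}
if, for all $q_1,\dots,q_T\ge0$,
\[
\min_{j\in J}\sum_tq_t\ell_{j,t}\le
\min_{1\le j\le N}\sum_tq_t\ell_{j,t}+\delta\sum_tq_t .
\]
The size $n(\delta)$ of the smallest $\delta$-menu is an effective number of
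actions. It is determined only in hindsight.

\begin{corollary}\label{cor:main}
Let $\pi$ be uniform, and put $B(k)=C\sqrt{Tk\ln(eN)\ln(ek\ln(eN))}$.
TollHedge has all of the following properties.
\begin{enumerate}
\item[(a)] For every $0<\epsilon\le1$, we have
$Q^\epsilon\le C\sqrt{2T/\epsilon}\,\ln(e/\epsilon)$.
\item[(b)] For every $k\ge1$, if $u$ has at most $k$ targets or has rank at
most $k$, then $R(u)\le B(k)$.
\item[(c)] For every $\delta\ge0$, the swap regret is at most
$\delta T+B(n(\delta))$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $R_i^\epsilon>0$, spread the weight of $i$ evenly over the
$\lceil\epsilon N\rceil$ actions $j$ with the largest $R_{ij}$. Otherwise
leave $i$ alone. This rule has regret at least $Q^\epsilon$ and envelope
$\pi/\epsilon$. Hence $D\le\epsilon^{-1}\ln(e/\epsilon)$ and
$\ln(eD)\le2\ln(e/\epsilon)$.

(b) With at most $k$ targets, $D(u)\le k\ln(eN)$. If $u$ has rank $r\le k$,
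choose $r$ rows that span the largest volume. By Cramer's rule, every row is a
combination of these with coefficients in $[-1,1]$. So $x_j=\max_iu_{ij}\le1$
satisfies $1\le\sum_jx_j\le r$, and again $D(u)\le k\ln(eN)$.

(c) Send each $i$ to the best action of the menu for the weights
$q_t=p_{i,t}$. This loses at most $\delta T_i$ against the best replacement
for $i$. Sum over $i$ and apply (b).
\end{proof}

Here are three instances of (c), with factors logarithmic in $N$ and $T$
hidden. If only $n$ actions are distinct, in any multiplicities, then
$n(0)\le n$ and the swap regret is $\tilde O(\sqrt{nT})$. If the losses are
$1$-Lipschitz in some unknown metric with covering numbers $O(\delta^{-d})$,
then a $\delta$-cover is a $\delta$-menu, and the swap regret is
$\tilde O(T^{(d+1)/(d+2)})$. If the loss matrix has rank $d$, then the actions
are points of $\R^d$ on which the losses are linear. Every finite subset of
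$\R^d$ has a subset of size $O_d(\delta^{-(d-1)/2})$ that keeps a $1-\delta$
fraction of its width in every direction~\cite{AHV05}. Such a subset is a
$\delta$-menu, so the swap regret is $\tilde O_d(T^{(d+1)/(d+3)})$.

The theorem also applies to games with payoffs in $[0,1]$. Let every player
run TollHedge on its expected losses, and draw recommendations from the time
average of the product distributions played. A player who applies a rule $u$
to its recommendation gains exactly $R(u)/T$. Consequently,
$O(\epsilon^{-1}\delta^{-2}\ln^2(e/\epsilon))$ rounds give a
$\delta$-approximate correlated equilibrium against top-$\epsilon$-quantile
deviations, whatever the number of actions.

For a single target, the bound can be localized. The learner has small regret
conditionally on playing in a set $I$, for all $2^N$ sets at once.

\begin{theorem}\label{thm:local}
For every set $I$ of actions and every action $j$, TollHedge satisfies
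\[
\sum_{i\in I}R_{ij}=O\big(\sqrt{T_I\Lambda}+\Lambda\big),
\qquad\text{where } T_I=\sum_{i\in I}T_i
\text{ and }\Lambda=\ln^2(eT)\ln(eT/\pi_j).
\]
\end{theorem}

Finally, the function of $T$ and $D$ in Theorem~\ref{thm:main} cannot be
improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let
$D\ge16$, $T\ge D\ln D$ and $N=2^{\lfloor D\rfloor+1}$, and let $\pi$ be
uniform. There is a distribution on loss sequences under which every learner,
even a randomized one that knows $D$ and $T$, has
\[
\E\max_{u:\,D(u)\le D}R(u)\ \ge\ c_0\sqrt{TD\ln(eD)} .
\]
\end{theorem}

The rates in Corollary~\ref{cor:main} are also nearly optimal individually.
With $k$ actions and $T\ge k$ rounds, every learner has worst-case swap regret
at least $\sqrt{kT}/\mathrm{polylog}(k)$~\cite{DDFG24}. Replicating those $k$
actions shows that $\sqrt{kT}$ in (b), and $\sqrt{T/\epsilon}$ in (a) with
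$\epsilon=1/k$, are tight up to logarithmic factors.

\subsection{Regret bounds from the potential and the tolls}

We first analyze a single epoch. In all lemmas, sums over rounds, including
those in $R_{ij}$ and $T_i$, run over an initial segment of that epoch. Let
$g^*_{j,t}$ be the largest toll of $j$ among the pours of round $t$, and put
\[
G_{jb}=\sum_t[g^*_{j,t}-\gamma_b]_+ .
\]

\begin{lemma}\label{lem:split}
For every action $j$ and every $1\le b\le A$,
\[
\sum_i[R_{ij}-2\gamma_bT_i]_+\le Z_{jb}+G_{jb}.
\]
\end{lemma}

\begin{proof}
Summing over all pours so far, we have
$T_i=\sum_aS_{ia}=\sum_{\text{pours}}\lambda\nu_i$ and
$R_{ij}=\sum_aY_{iaj}+\sum_{\text{pours}}\lambda\nu_ig_j$. Therefore
\[
[R_{ij}-2\gamma_bT_i]_+\le\sum_a[Y_{iaj}-\gamma_bS_{ia}]_+
+\sum_{\text{pours}}\lambda\nu_i[g_j-\gamma_b]_+ .
\]
Now sum over $i$. The first term contributes at most $Z_{jb}$. The second
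contributes at most $G_{jb}$, because $\sum_i\nu_i=1$ and the values of
$\lambda$ in each round add up to $1$.
\end{proof}

\subsection{Bounds on the potential and the tolls, and proof of
Theorem~\ref{thm:main}}

The next two lemmas control the two terms of Lemma~\ref{lem:split}, on average
over the target. In both, $\omega$ is any distribution on the actions,
$K=\KL(\omega\|\pi)$, and $1\le b\le A$.

\begin{lemma}\label{lem:potential}
Throughout the epoch, $\Phi\le5$ and $\sum_j\omega_jZ_{jb}\le32(K+4b)/\gamma_b$.
\end{lemma}

\begin{lemma}\label{lem:toll}
Throughout the epoch, $\sum_j\omega_jG_{jb}\le6156\,b(K+2b)/\gamma_b$.
\end{lemma}

With $C_1=6220$, the three lemmas give
\begin{equation}\label{eq:master}
\sum_j\omega_j\sum_i[R_{ij}-2\gamma_bT_i]_+\ \le\
\frac{C_1\,b\,(K+2b)}{\gamma_b}.
\end{equation}
The left side sums over all $N$ sources, but $N$ does not appear on the right.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
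Let $x$ attain the minimum in~\eqref{eq:cost}. Put $D=D(u)$, $k=\sum_jx_j$ and
$\omega=x/k$, so that $D/k=1+\ln k+K$. The rows of $u$ sum to $1$, and
$u_{ij}\le k\omega_j$ for $i\ne j$. By~\eqref{eq:master}, the regret to $u$
within an epoch is at most
\begin{equation}\label{eq:epoch}
2\gamma_bH+k\sum_j\omega_j\sum_i[R_{ij}-2\gamma_bT_i]_+
\le\sqrt H\left(2^{b+1}+\frac{C_1kb(K+2b)}{2^b}\right)
\end{equation}
for $1\le b\le A$. The right side is also a valid bound for $b>A$, since it
then exceeds $H$.

Let $b$ be the least positive integer with $4^b\ge D\ln(eD)$. Then
$4^b\le4D\ln(eD)\le4D^2$, so $b\le1+\log_2D\le\frac32\ln(eD)$. Also
$\ln(eD)=\ln k+\ln(eD/k)\le\ln k+D/k$, which gives
\[
K+2b\le K+3\ln k+3D/k\le6D/k .
\]
Hence $kb(K+2b)\le9D\ln(eD)$, and the right side of~\eqref{eq:epoch} is at
most $(4+9C_1)\sqrt{HD\ln(eD)}$.

If round $T$ lies in epoch $A$, then $4^{A-1}\le T$. The values of $\sqrt H$
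for epochs $1,\dots,A$ thus sum to at most $2^{A+1}\le4\sqrt T$. The regret to
$u$ adds over epochs, so the theorem holds with $C=4(4+9C_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Fix $0<\gamma\le1$, and let $\omega$ be the point mass at $j$. In each epoch,
choose the largest $b\le A$ with $2\gamma_b\le\gamma$. If it exists, then
$\gamma_b>\gamma/4$. If not, take $b=1$; then $\gamma_1>\gamma/2$ and
$2\gamma_1H=8/\gamma_1<16/\gamma$. In either case, \eqref{eq:master} shows
that within the epoch
\[
\sum_{i\in I}R_{ij}\le\gamma T_I+
\frac{16+4C_1A(\ln(1/\pi_j)+2A)}{\gamma}.
\]
Every epoch up to round $T$ has $A\le\ln(eT)$. Summing over epochs gives
$\gamma T_I+O(\Lambda/\gamma)$. Take $\gamma=1$ if $T_I\le\Lambda$, and
$\gamma=\sqrt{\Lambda/T_I}$ otherwise.
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

We use two standard inequalities: $e^z\le1+z+z^2$ for $|z|\le1$, and
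\begin{equation}\label{eq:gibbs}
\sum_j\omega_jf_j\le\KL(\omega\|\pi)+\ln\sum_j\pi_je^{f_j}
\qquad\text{for all }f\in\R^N .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:potential}}

Fix a round. All state variables, capacities and rates refer to the start of
the round, and $m_{ia}$ denotes the final content of a tier. We first show
that the first-order change of $\Phi$ is negative by at least the tolls. We
then show that this gain covers both the second-order terms and the growth of
the widths.

\begin{lemma}\label{lem:balance}
In every round, $\sum_{i,a,j}w_{iaj}(y_{iaj}+\gamma_am_{ia})\le0$.
\end{lemma}

\begin{proof}
Consider one pour, and put $f=\ell+g$. Its contribution to the sum is
\[
\lambda\sum_{i\in U}\sum_{j=1}^N\nu_i\,w_{i,a(i),j}\,(f_i-f_j).
\]
The terms with $j\in U$ add up to zero, by the equations defining $\nu$. If
$i\in U$ and $j\notin U$, then $g_i\le1$ and $g_j=2$. So $f_i\le2\le f_j$, and
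the term is nonpositive.
\end{proof}

Let $\theta_{iajb}\in(0,1)$ be the derivative of $\psi$ in its first argument
at $(Y_{iaj}-\gamma_bS_{ia},s_{iab})$. Then
\begin{equation}\label{eq:rates}
w_{iaj}=\sum_b8^{-b}\pi_j\,e^{\eta_bZ_{jb}}\,\eta_b\,\theta_{iajb}.
\end{equation}

\begin{lemma}\label{lem:term}
Fix $i,a,j,b$, and let $c=\max\{a,b\}$. In one round, the term of $Z_{jb}$
indexed by $(i,a)$ increases by at most
\[
\theta_{iajb}\Big(y_{iaj}-\gamma_bm_{ia}+\frac{\gamma_cm_{ia}}2\Big)
+\frac{m_{ia}}{8H\gamma_b}.
\]
\end{lemma}

\begin{proof}
We drop the subscripts and write $X=Y-\gamma_bS$. Nothing changes if $m=0$, so
let $m>0$. The first argument of $\psi$ increases by $y-\gamma_bm$, and the
second by
\[
\Delta=\frac{64\rho_cm}{\gamma_c}=\frac{\gamma_cm}{8c}.
\]
Put $z=y-\gamma_bm+2c\Delta=y-\gamma_bm+\gamma_cm/4$. The function $\psi$ is
the perspective of a convex function. It is therefore jointly convex and
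positively homogeneous, and so it is subadditive. This gives
\begin{equation}\label{eq:subadd}
\psi(X+y-\gamma_bm,\,s+\Delta)\le\psi(X+z,\,s)+\psi(-2c\Delta,\,\Delta).
\end{equation}
Since $\gamma_c^2=4^c/H$, the last term satisfies
\[
\psi(-2c\Delta,\Delta)=\Delta\ln(1+e^{-2c})\le\frac{\gamma_cm}{8\cdot4^c}
=\frac m{8H\gamma_c}\le\frac m{8H\gamma_b}.
\]

For the other term, note that $-3m\le y\le m$ and
$\gamma_b\le\gamma_c\le1$, so $|z|\le4m$. The capacity constraint gives
\[
m\le\pi_i+\rho_aS\le\pi_i+\rho_cS=\gamma_cs/64 .
\]
Hence $|z|/s\le1$ and $z^2/s\le16m^2/s\le\gamma_cm/4$. It follows that
\[
\psi(X+z,s)-\psi(X,s)=s\ln\big(1+\theta(e^{z/s}-1)\big)
\le\theta\Big(z+\frac{z^2}s\Big)\le\theta\Big(z+\frac{\gamma_cm}4\Big).
\]
Substituting both estimates into~\eqref{eq:subadd} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Fix $j$ and $b$. With $c=\max\{a,b\}$ inside each sum, define
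\[
V=\sum_{i,a}\theta_{iajb}\Big(y_{iaj}-\gamma_bm_{ia}+\frac{\gamma_cm_{ia}}2\Big),
\qquad \mu=\sum_{i,a}\theta_{iajb}\,m_{ia}\in[0,1].
\]
Since $\sum_{i,a}m_{ia}=1$, Lemma~\ref{lem:term} shows that $\eta_bZ_{jb}$
increases by at most $\eta_bV+1/(256H)$. We have $|V|\le4\mu$. Hence
$|\eta_bV|\le1$ and $\eta_bV^2\le16\eta_b\mu=\gamma_b\mu/2$. Using
$\gamma_c-\gamma_b\le\gamma_a$, we obtain
\[
e^{\eta_bV}\le1+\eta_b\Big(V+\frac{\gamma_b\mu}2\Big)
\le1+\eta_b\sum_{i,a}\theta_{iajb}(y_{iaj}+\gamma_am_{ia}).
\]
Multiply by $8^{-b}\pi_je^{\eta_bZ_{jb}}$ and sum over $j$ and $b$.
By~\eqref{eq:rates} and Lemma~\ref{lem:balance}, the new potential is at most
\[
e^{1/(256H)}\Big(\Phi+\sum_{i,a,j}w_{iaj}(y_{iaj}+\gamma_am_{ia})\Big)
\le e^{1/(256H)}\,\Phi .
\]

At the start of the epoch, $\psi(0,s)=s\ln2$ and $\sum_i\pi_i=1$ give
\[
\eta_bZ_{jb}=2\ln2\sum_{a=1}^A\frac{\gamma_b}{\gamma_{\max\{a,b\}}}
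\le(b+1)\ln4 .
\]
So initially $\Phi\le\sum_{b\ge1}8^{-b}4^{b+1}=4$, and
$\Phi\le4e^{1/256}<5$ during all $H$ rounds. In particular,
$\sum_j\pi_je^{\eta_bZ_{jb}}\le5\cdot8^b\le e^{4b}$. The second claim now
follows from~\eqref{eq:gibbs} with $f_j=\eta_bZ_{jb}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:toll}}

\begin{proof}[Proof of Lemma~\ref{lem:toll}]
Let $n_{ja}$ be the number of rounds so far in which tier $a$ of action $j$
was filled. If $g^*_{j,t}=\gamma_h$ with $h>b$, then tiers $b,\dots,h-1$ of
$j$ were filled in round $t$, and
$\gamma_h-\gamma_b=\sum_{a=b}^{h-1}\gamma_a$. Thus
\[
G_{jb}\le\sum_{a=b}^A\gamma_an_{ja}.
\]

Capacities never decrease, and filling a tier multiplies its capacity by
$1+\rho_a$. So the current capacity satisfies
$\kappa_{ja}\ge\pi_j(1+\rho_a)^{n_{ja}}$. On the other hand,
$\sum_j\kappa_{ja}\le1+\rho_aH\le1+4^a/512\le e^{2a}$.
Applying~\eqref{eq:gibbs} with $f_j=\ln(\kappa_{ja}/\pi_j)$ yields
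\[
\ln(1+\rho_a)\sum_j\omega_jn_{ja}\le K+2a .
\]
Since $\rho_a\le1/512$, we have
$\ln(1+\rho_a)\ge\rho_a/(1+\rho_a)\ge\gamma_a^2/(513a)$. Writing $a=b+r$ and
using $a\le b(1+r)$, we conclude that
\[
\sum_j\omega_jG_{jb}\le\sum_{a=b}^A\frac{513\,a(K+2a)}{\gamma_a}
\le\frac{513\,b(K+2b)}{\gamma_b}\sum_{r\ge0}\frac{(1+r)^2}{2^r}.
\]
The last series equals $12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction combines the two hazards of Section~\ref{sec:example}. A
learner that does not follow a shrinking set of slightly better actions has
large external regret. A learner that does follow it passes its weight through
many disjoint sets of actions, and a cheap rule can exploit the noise in each
set separately.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $L=\lfloor D\rfloor$, $M=\lfloor\log_4D\rfloor$,
$n=\lfloor T/(LM)\rfloor\ge1$ and $\beta=1/(48\sqrt n)$. There are $2^L$
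\emph{candidates} and $2^L$ \emph{references}, each family indexed by
$\{\pm1\}^L$. Draw a uniform candidate $\sigma$ and, independently, uniform
signs $\xi_1,\xi_2,\dots$. Let $J_z$ be the set of candidates that agree with
$\sigma$ in the first $z-1$ coordinates.

The first $LMn$ rounds form $L$ stages, each made of $M$ phases of $n$ rounds.
All later losses are zero. In a round $t$ of phase $h$ of stage $z$, the
candidates in $J_z$ have loss $\frac12-\beta$, the other candidates have loss
$\frac12$, and reference $r$ has loss $(1-r_h\xi_t)/2$. Let $P_t$ be the
learner's weight on $J_z$ in this round. Let $\alpha_{zh}$ be the average of
$\E(1-P_t)$ over the phase, and let $\alpha$ be the average of all the
$\alpha_{zh}$.

\emph{The two rules.} The rule $u^1$ sends every action to $\sigma$. Its cost
is at most $1+(L+1)\ln2\le D$, and
\begin{equation}\label{eq:rule1}
\E R(u^1)=\alpha\beta LMn=\alpha LM\sqrt n/48 .
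\end{equation}

For a candidate $i$, let $X_{ih}$ be the sum of $p_{i,t}\xi_t$ over the $h$-th
phases of all stages. The rule $u^2$ leaves the references alone. It spreads
candidate $i$ evenly over the references whose first $M$ coordinates are the
signs of $X_{i1},\dots,X_{iM}$, with $0$ counted as positive. The vector equal
to $2^{M-L}$ on the references and to $0$ elsewhere is an envelope. So
$D(u^2)\le2^M(1+(M+1)\ln2)\le D$, because $2^M\le\sqrt D$ and $D\ge16$.
Moreover,
\begin{equation}\label{eq:rule2}
R(u^2)\ge\frac12\sum_{h=1}^M\sum_{\text{candidates }i}|X_{ih}|-\beta LMn .
\end{equation}

\emph{The noise collected by $u^2$.} Let $W_{zh}$ be the sum of $P_t\xi_t$
over phase $h$ of stage $z$. The sets $J_z\setminus J_{z+1}$ are disjoint, so
\[
\sum_i|X_{ih}|\ge\sum_{z=1}^L\Big|\sum_{i\in J_z\setminus J_{z+1}}X_{ih}\Big| .
\]
Fix $z$. Condition on the learner's internal randomness, on
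$\sigma_1,\dots,\sigma_{z-1}$, and on the signs up to the end of stage $z$.
Later rounds contribute mean zero to the inner sum. The bit $\sigma_z$ is
still uniform, so each member of $J_z$ lies outside $J_{z+1}$ with probability
$\frac12$. The conditional mean of the inner sum is therefore
$\frac12(W'+W_{zh})$, where $W'$ is the sum of $\xi_t\sum_{i\in J_z}p_{i,t}$
over the $h$-th phases of the earlier stages.

Since $\E[W_{zh}\mid W']=0$, Jensen's inequality gives
$\E|W'|\le\E|W'+W_{zh}|$. By the triangle inequality,
$\E|W_{zh}|\le2\E|W'+W_{zh}|$. Applying Jensen's inequality to the
conditioning above, we get
\begin{equation}\label{eq:noise}
\E\sum_i|X_{ih}|\ge\frac14\sum_{z=1}^L\E|W_{zh}| .
\end{equation}

Write $W_{zh}=\sum_t\xi_t-\sum_t(1-P_t)\xi_t$. The first sum has expected
absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. The second
has orthogonal increments, so its second moment is at most $n\alpha_{zh}$.
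Thus $\E|W_{zh}|\ge\sqrt{n/2}-\sqrt{n\alpha_{zh}}$.

\emph{Conclusion.} If $\alpha\le1/8$, then \eqref{eq:rule2}, \eqref{eq:noise}
and the concavity of the square root give
\[
\E R(u^2)\ge\frac{LM}8\Big(\sqrt{n/2}-\sqrt{n/8}\Big)-\frac{LM\sqrt n}{48}
\ge\frac{LM\sqrt n}{48}.
\]
If $\alpha>1/8$, then \eqref{eq:rule1} gives $\E R(u^1)\ge LM\sqrt n/384$.
Finally, $LM\sqrt n\ge\sqrt{LMT/2}$, and $LM$ is at least a constant times
$D\ln(eD)$.
\end{proof}

The same construction explains the factor $\sqrt{\ln\ln N}$ in our external
regret. References with the same first $M$ coordinates have identical losses,
so $R(u^2)\le Q^\epsilon$ for $\epsilon=2^{-M-1}$. For any algorithm that
satisfies Corollary~\ref{cor:main}(a) up to a constant factor, this is
$O(\sqrt T\,D^{1/4}\ln D)$, which rules out the case $\alpha\le1/8$ when $D$
is large. For these $N$ and $T$, every such algorithm therefore has worst-case
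external regret $\Omega(\sqrt{T\ln N\ln\ln N})$.

\end{document}
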